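\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,algorithm,algorithmic,float,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\Mirr}{\operatorname{Mirr}}
\newcommand{\Mid}{\operatorname{Mid}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title[Optimal methods for quasar convex constrained problems]{Optimal Mirror Descent Methods for Quasar Convex Problems With Many Non-Convex Inequality Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine, up to absolute constants, the dimension-free oracle complexity of minimizing a non-smooth $\gamma$-quasar convex function under $m$ inequality constraints. For convex constraints, Alkousa's switching methods guarantee $O(m\gamma^{-2}\eps^{-2})$ evaluations of individual functions. We allow $\beta$-quasar convex constraints and give two mirror descent methods, both valid in any norm. The deterministic one makes $O((m+\beta^{-2}+\gamma^{-2})\eps^{-2})$ evaluations. The randomized one, which also accepts stochastic subgradients, makes $O(m\eps^{-2/3}+(\beta^{-2}+\gamma^{-2})\eps^{-2})$. Thus neither quasar convexity parameter multiplies $m$. We prove matching lower bounds for both methods.
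\end{abstract}

\maketitle

\section{Introduction}

Switching methods take a step along the objective at nearly feasible points, and along a violated constraint at all other points. They go back to Polyak \cite{Polyak} and, in the mirror descent form, to Nemirovsky and Yudin \cite{NY}. Adaptive versions appear in \cite{Bayandina}. With many constraints, their main expense is the feasibility test made at every iteration.

Quasar convexity \cite{Hardt,Hinder} requires the subgradient inequality only towards one minimizer, and only up to a factor $\gamma\in(0,1]$. Without functional constraints, $O(\gamma^{-2}\eps^{-2})$ subgradient steps suffice \cite[Theorem 5.1]{Jin}. Unbounded gradients are treated in \cite{Kovalev}, and smooth objectives over a simple convex set in \cite{MR}. Functional constraints under a different hypothesis, hidden convexity, are studied in \cite{Fatkhullin}.

The closest work to ours is that of Alkousa \cite{Alkousa}, who considers an $M_f$-Lipschitz $\gamma$-quasar convex objective with $m$ convex $M_g$-Lipschitz constraints. Let $\Theta_0^2$ bound the Bregman divergence, and put
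\begin{equation}\label{FG}
R=\sqrt2\,\Theta_0,\qquad F=M_fR/\eps,\qquad G=M_gR/\eps .
\end{equation}
Theorem 3.1 of \cite{Alkousa} gives an $\eps$-solution in $\lceil 2(1+1/\gamma)^2\max\{F,G\}^2\rceil$ iterations. Its variants for many constraints and for stochastic subgradients state the same bound. Each iteration may evaluate all $m$ constraints.

For convex problems this cost can be reduced by sampling constraints; see, for example, \cite{Cotter,Gladin,Renegar}. For minimizing a maximum of $m$ convex functions, Carmon, Jambulapati, Jin and Sidford \cite{CJJS} proved the lower bound $\Omega(mG^{2/3}+G^2)$. Asi et al.\ \cite{Asi} matched it up to logarithms in the Euclidean norm, and \cite{Ballgame} extends the approach to the simplex. These upper bounds use ball oracle acceleration, whose subproblems must be convex.

We improve the theorem of \cite{Alkousa} by weakening its assumptions and lowering its cost. Our constraints need only satisfy a quasar convexity inequality with parameter $\beta$, so the feasible set may be non-convex. Convex constraints have $\beta=1$. One oracle call evaluates one function at one point.

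\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
\hline
Result & Constraints & Order of the number of calls\\
\hline
\cite{Alkousa} & convex & $m(F^2+G^2)/\gamma^2$\\
Theorem \ref{thm:det} (deterministic) & $\beta$-quasar & $mG^2+G^2/\beta^2+F^2/\gamma^2$\\
Theorem \ref{thm:rand} (randomized) & $\beta$-quasar & $mG^{2/3}+G^2/\beta^2+F^2/\gamma^2$\\
\hline
\end{tabular}
\end{center}

In the setting of \cite{Alkousa} with $F=G$, the two bounds save factors of order $\min\{m,\gamma^{-2}\}$ and $\min\{m,G^{4/3}\gamma^{-2}\}$. Theorem \ref{thm:lower} shows that both are optimal. In the randomized bound, the coefficient of $m$ equals the convex lower bound of \cite{CJJS}, however small $\beta$ and $\gamma$ are. For deterministic methods, a single star-convex function already forces the coefficient $G^2$.

Sect.~\ref{sec:fund} fixes the setting and proves the basic lemma. Sects.~\ref{sec:det} and~\ref{sec:rand} present and analyze the deterministic and randomized algorithms. Sect.~\ref{sec:lower} contains the lower bounds. Borrowed techniques are credited where they are used.

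\section{Fundamentals}\label{sec:fund}

Let $Q$ be a closed convex set with non-empty interior in a finite-dimensional space with norm $\|\cdot\|$ and dual norm $\|\cdot\|_*$. Fix a differentiable, $1$-strongly convex function $d$ on $Q$, and define
\begin{gather*}
V(y,x)=d(y)-d(x)-\langle\nabla d(x),y-x\rangle\ \ge\ \tfrac12\|y-x\|^2,\\
\Mirr_x(p)=\arg\min_{u\in Q}\{\langle p,u\rangle+V(u,x)\},\\
\Mid(x,y)=\Mirr_x\bigl(\tfrac12\nabla d(x)-\tfrac12\nabla d(y)\bigr).
\end{gather*}
In the Euclidean setup, $\Mid(x,y)=(x+y)/2$. We write $t_+=\max\{t,0\}$.

For a Lipschitz function $\phi$, the symbol $\nabla\phi$ denotes a fixed measurable selection of generalized (for example, Clarke) subgradients that equals the gradient almost everywhere. The last property is not needed in Sect.~\ref{sec:det}.

\begin{definition}\label{def:quasar}
A function $f$ is $\gamma$-quasar convex on $Q$ with center $x_*$ if $x_*$ minimizes $f$ over $Q$ and
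\begin{equation}\label{quasar}
\langle\nabla f(x),x-x_*\rangle\ge\gamma\bigl(f(x)-f(x_*)\bigr)
\end{equation}
for all $x\in Q$. When $\gamma=1$, it is called star-convex.
\end{definition}

\textbf{Problem setting.} We study
\[
\min\{f(x):\ x\in Q,\ g(x)\le0\},\qquad g=\max_{1\le i\le m}g_i .
\]
The objective is $M_f$-Lipschitz with $\|\nabla f\|_*\le M_f$. Each constraint is $M_g$-Lipschitz with $\|\nabla g_i\|_*\le M_g$. We are given $x_0\in Q$ and $\Theta_0$ such that $V(x_*,x_0)\le\Theta_0^2$ for a solution $x_*$. We use the notation \eqref{FG} and assume $F,G\ge1$. For $\beta,\gamma\in(0,1]$, our hypotheses are the following.
\begin{itemize}
\item[(A)] For each $i$, $\langle\nabla g_i(x),x-x_*\rangle\ge\beta g_i(x)$ whenever $g_i(x)>0$.
\item[(B)] $f$ is $\gamma$-quasar convex on $Q$ with center $x_*$.
\item[(B$'$)] Inequality \eqref{quasar} holds whenever $f(x)>f(x_*)$.
\end{itemize}
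Since $g_i(x_*)\le0$, condition (A) holds for $\beta$-quasar convex constraints with center $x_*$. It holds with $\beta=1$ for all convex constraints. The setting of \cite{Alkousa} is (B) with convex constraints. The weaker condition (B$'$) allows the constraints to change the optimal value.

A point $\hat x\in Q$ is an \emph{$\eps$-solution} if $f(\hat x)\le f(x_*)+\eps$ and $g(\hat x)\le\eps$. A random point is an \emph{expected $\eps$-solution} if $\E f(\hat x)\le f(x_*)+\eps$ and $g(\hat x)\le\eps$ almost surely.

A \emph{call} names a point of $Q$ and one of $f,g_1,\dots,g_m$, and returns the value and the subgradient there. We write $N_f$ and $N_g$ for the numbers of objective and constraint calls. In the \emph{stochastic setting}, as in \cite{Alkousa}, values remain exact. The subgradient is replaced by a fresh unbiased estimate that obeys the same norm bound.

Throughout, $D(x)=2V(x_*,x)$. Thus $D\ge0$ and $D(x_0)\le R^2$.

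\begin{lemma}\label{lem:basic}
For all $x,y\in Q$ and every dual vector $p$,
\begin{align}
D(\Mirr_x(p))&\le D(x)-2\langle p,x-x_*\rangle+\|p\|_*^2,\label{mirr}\\
D(\Mid(x,y))&\le\tfrac12D(x)+\tfrac12D(y)-\tfrac14\|x-y\|^2.\label{mid}
\end{align}
\end{lemma}

\begin{proof}
We use the identity
\[
\langle\nabla d(w)-\nabla d(x),x_*-w\rangle=V(x_*,x)-V(x_*,w)-V(w,x).
\]
For $w=\Mirr_x(p)$, optimality shows that the left side is at least $\langle p,w-x_*\rangle$. Together with $\langle p,x-w\rangle\le\frac12\|p\|_*^2+V(w,x)$, this gives \eqref{mirr}.

For $w=\Mid(x,y)$, optimality reads $\langle2\nabla d(w)-\nabla d(x)-\nabla d(y),x_*-w\rangle\ge0$. Applying the identity to $x$ and to $y$, we obtain
\[
V(x_*,x)+V(x_*,y)-2V(x_*,w)\ge V(w,x)+V(w,y)\ge\tfrac14\|x-y\|^2,
\]
which is \eqref{mid}.
\end{proof}

Inequality \eqref{mirr} is standard, and \eqref{mid} is the Bregman form of Krasnosel'skii averaging \cite{Kras}. We use \eqref{mid} to convert the distance covered by many short steps into a decrease of $D$ that does not depend on the step size. This is what keeps $\beta$ and $\gamma$ out of the coefficient of $m$.

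\section{Deterministic Mirror Descent for Problems With Many Quasar Convex Constraints}\label{sec:det}

Algorithm \ref{alg:det} uses exact subgradients and keeps an anchor $b$. A constraint that has passed its test is not tested again while the iterate stays near $b$. When the iterate leaves, the method restarts from the midpoint.

\begin{algorithm}[H]
\caption{Anchored Switching Mirror Descent.}\label{alg:det}
\begin{algorithmic}[1]
\STATE Put $r=\eps/(4M_g)$, $s_f=\gamma\eps/M_f$, $s_g=\beta\eps/(2M_g)$.
\STATE Set $z=b=x_0$, $i=1$, $S=0$.
\REPEAT
\IF{$\|z-b\|>r$}
\STATE $z\gets\Mid(b,z)$, $b\gets z$, $i\gets1$, $S\gets S+r^2/4$. \hfill ``restart''
\ELSIF{$i=m+1$}
\STATE Record $z$ and $f(z)$.
\STATE $z\gets\Mirr_z(s_f\nabla f(z)/M_f)$, $S\gets S+s_f^2/2$. \hfill ``productive step''
\ELSIF{$g_i(z)>\eps/2$}
\STATE $z\gets\Mirr_z(s_g\nabla g_i(z)/M_g)$, $S\gets S+s_g^2/2$. \hfill ``non-productive step''
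\ELSE
\STATE $i\gets i+1$. \hfill ``passed test''
\ENDIF
\UNTIL{$S>R^2$.}
\STATE \textbf{Output:} a recorded point $\hat x$ with the least value of $f$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:det}
Under {\rm(A)} and {\rm(B$'$)}, Algorithm \ref{alg:det} records at least one point and returns an $\eps$-solution, with
\[
N_f\le1+\frac{2F^2}{\gamma^2},\qquad
N_g\le m(1+64G^2)+1+\frac{8G^2}{\beta^2}.
\]
\end{theorem}

\begin{proof}
Every iteration starts with $S\le R^2$. Hence there are at most $1+2R^2/s_f^2$ productive steps and at most $1+2R^2/s_g^2$ non-productive steps. The restarts divide the run into at most $1+4R^2/r^2$ non-empty epochs, each containing at most $m$ passed tests. A restart makes no call, and every other iteration makes one. This proves termination and both bounds.

Let $z$ be a recorded point. Each $g_i$ passed its test in the same epoch at some point $z'$, and both $z$ and $z'$ lie within $r$ of $b$. Therefore $g_i(z)\le\eps/2+2rM_g=\eps$.

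Suppose that no recorded point satisfies $f(z)\le f(x_*)+\eps$. This includes the case where nothing is recorded. By (B$'$), each productive step has $\langle\nabla f(z),z-x_*\rangle\ge M_fs_f$. By (A), each non-productive step has $\langle\nabla g_i(z),z-x_*\rangle\ge M_gs_g$. By \eqref{mirr}, these steps decrease $D(z)$ by at least $s_f^2$ and $s_g^2$, respectively. So they do not increase
\[
\Psi=\tfrac12D(b)+\tfrac12D(z)+S .
\]
By \eqref{mid}, restarts do not increase $\Psi$ either. Thus $S\le\Psi\le D(x_0)\le R^2$ at all times, which contradicts termination.
\end{proof}

\begin{remark}
Even for a single convex constraint, the bound on $N_g$ falls from $O((F^2+G^2)/\gamma^2)$ in \cite{Alkousa} to $O(G^2)$. The bound on $N_f$ does not depend on the constraints.
\end{remark}

\section{Randomized Mirror Descent for Problems With Many Quasar Convex Constraints}\label{sec:rand}

This section works in the stochastic setting, which includes exact subgradients. Given a level $\ell$, we treat $g_0=f-\ell$ as one more constraint. Put $(M_0,\gamma_0)=(M_f,\gamma)$, and $(M_i,\gamma_i)=(M_g,\beta)$ for $i\ge1$. If $\ell\ge f(x_*)$, then (A) and (B$'$) give
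\begin{equation}\label{unified}
\langle\nabla g_i(x),x-x_*\rangle\ge\gamma_ig_i(x)
\quad\text{whenever }g_i(x)>0,\qquad 0\le i\le m .
\end{equation}
The parameters of this section are
\begin{gather*}
r=\frac{\eps}{20M_g},\qquad K=\bigl\lceil(2R/r)^{2/3}\bigr\rceil=\bigl\lceil(40G)^{2/3}\bigr\rceil,\qquad\rho=Kr,\\
s_i=\frac{\gamma_i\eps}{4M_i},\qquad\delta=\min\{r,s_0,s_1\}.
\end{gather*}

Without convexity, an average of nearly feasible points can be far from feasible. We therefore keep a separate running average $a_i$ for each function, and verify directly that $g_i(a_i)\le\eps/2$. The main algorithm forces these $m+1$ averages to end close to one another.

\subsection{Extending the Average of One Function}

Suppose that $a_i\in Q$ is an average of $k$ points, with $g_i(a_i)\le\eps/2$ if $k\ge1$. A point $u\in Q$ is \emph{accepted} if
\[
g_i\Bigl(\frac{ka_i+u}{k+1}\Bigr)\le\frac\eps2,
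\]
and \emph{rejected} otherwise. For a rejected $u$, one more call produces a random vector $c$ with $\|c\|_*\le M_i$, as follows.

If $k=0$, let $c$ be a stochastic subgradient of $g_i$ at $u$. If $k\ge1$, put
\[
\sigma=\ln(1+1/k),\qquad x(t)=u+e^{-t}(a_i-u),
\]
and draw $t\in[0,\sigma]$ with density $\gamma_ie^{\gamma_it}/(e^{\gamma_i\sigma}-1)$. Let $c$ be a stochastic subgradient of $g_i$ at $x(t)$ if $g_i(x(t))>0$, and let $c=0$ otherwise.

Sampling a gradient on a randomly perturbed segment is a device from non-smooth non-convex optimization \cite{Zhang,Davis,Cutkosky}. For smooth quasar convex functions, the segment between two coupled sequences is searched in \cite{Hinder} and sampled in \cite{Wang}.

\begin{lemma}\label{lem:cut}
Assume \eqref{unified}. For almost every rejected $u$,
\[
\E\langle c,u-x_*\rangle\ge\gamma_i\eps/2 .
\]
\end{lemma}

\begin{proof}
For $k=0$ this follows directly from \eqref{unified}. Let $k\ge1$. For each $t>0$, the map $u\mapsto x(t)$ is affine and invertible. By Fubini's theorem, for almost every $u$ the following holds for almost every $t$: the point $x(t)$ is interior to $Q$, and $g_i$ is differentiable there with gradient $\nabla g_i(x(t))$. Fix such a $u$.

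The function $\psi(t)=g_i(x(t))_+$ is Lipschitz, and $x'(t)=u-x(t)$. For almost every $t$,
\[
\E[\langle c,u-x_*\rangle\mid t]\ge\psi'(t)+\gamma_i\psi(t).
\]
Indeed, if $\psi(t)>0$, write $u-x_*=(u-x(t))+(x(t)-x_*)$ and apply the chain rule and \eqref{unified}. If $\psi(t)=0$, then $c=0$, and $\psi'(t)=0$ whenever the derivative exists, because $\psi\ge0$.

The right side equals $e^{-\gamma_it}(e^{\gamma_it}\psi(t))'$. Integrating against the density of $t$ gives
\[
\E\langle c,u-x_*\rangle\ge\gamma_i\,\frac{e^{\gamma_i\sigma}\psi(\sigma)-\psi(0)}{e^{\gamma_i\sigma}-1}.
\]
Finally, $x(0)=a_i$ and $x(\sigma)=(ka_i+u)/(k+1)$, so $\psi(0)\le\eps/2<\psi(\sigma)$.
\end{proof}

Algorithm \ref{alg:repair} follows these vectors from a point $z$ until it finds an accepted point.

\begin{algorithm}[H]
\caption{$\operatorname{Repair}(i,z)$, for the current $k$ and $a_i$.}\label{alg:repair}
\begin{algorithmic}[1]
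\STATE Set $y=z$, $\nu=0$.
\LOOP
\STATE Draw $u$ uniformly from $\{x\in Q:\|x-y\|\le\delta\}$.
\IF{$u$ is accepted}
\STATE \textbf{Return} $(u,y,h)$, where $h=(\|y-z\|^2+2\nu s_i^2)^{1/2}$.
\ENDIF
\STATE Draw $c$ as above. Set $y\gets\Mirr_y(s_ic/M_i)$ and $\nu\gets\nu+1$.
\ENDLOOP
\end{algorithmic}
\end{algorithm}

The number $h$ controls the displacement, the cost and the progress of a repair.

\begin{lemma}\label{lem:repair}
Whenever Algorithm \ref{alg:repair} stops, $\|u-z\|\le h+r$, and it has made at most $1+h^2/s_i^2$ calls. Under \eqref{unified} it stops almost surely, and
\begin{equation}\label{gain}
\E D(\Mid(z,y))+\tfrac14\E h^2\le D(z).
\end{equation}
\end{lemma}

\begin{proof}
The first two claims hold because $\|u-y\|\le\delta\le r$ and the number of calls is $1+2\nu$.

Each $u$ has a density, so Lemma \ref{lem:cut} applies almost surely. Conditionally on the past and on a rejected $u$,
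\[
\E\langle c,y-x_*\rangle\ge\gamma_i\eps/2-M_i\delta\ge M_is_i .
\]
By \eqref{mirr}, the next step decreases $D(y)$ by at least $s_i^2$ in conditional expectation. Hence $D(y)+\nu s_i^2$, held constant after the procedure stops, is a non-negative supermartingale. It follows that $\nu$ is almost surely finite. By Fatou's lemma, the final values satisfy $\E[D(y)+\nu s_i^2]\le D(z)$. Combining this with \eqref{mid} gives \eqref{gain}.
\end{proof}

\subsection{Stochastic Mirror Descent With Weighted Sampling of Constraints}

The main algorithm keeps a number $A_i\ge0$ that records the accumulated displacement of function $i$. Functions with large $A_i$ are sampled more often. Define
\begin{equation}\label{weights}
\begin{gathered}
\varphi(w)=w^2+K(w-2\rho)_+^2,\qquad w_i=(A_i-r)_+,\qquad
\pi_i=\frac{\varphi'(w_i)}{\sum_{j=0}^m\varphi'(w_j)},\\
n_i=1+K\,\mathbf 1\{w_i>\rho\}+K^2\pi_i,\qquad Z=1+\sum_{i=0}^mn_i .
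\end{gathered}
\end{equation}
If the denominator vanishes, set all $\pi_i=0$.

Reweighting violated constraints is due to Clarkson \cite{Clarkson}, and the $A_i$ are virtual queues in the sense of \cite{Neely}. Charging rounds with large violations to a second potential resembles the width reduction of \cite{Christiano}.

\begin{algorithm}[H]
\caption{Randomized Switching Mirror Descent at Level $\ell$.}\label{alg:rand}
\begin{algorithmic}[1]
\STATE Set $z=x_0$, $k=0$, and $a_i=x_0$, $A_i=0$ for $i=0,\dots,m$.
\REPEAT
\STATE Form \eqref{weights}. Choose index $i$ with probability $n_i/Z$, or a scan with probability $1/Z$.
\IF{index $i$ was chosen}
\STATE $(u,y,h)\gets\operatorname{Repair}(i,z)$, $z\gets\Mid(z,y)$. \hfill ``non-productive step''
\ELSE
\STATE $(u_i,y_i,h_i)\gets\operatorname{Repair}(i,z)$ for $i=0,\dots,m$. \hfill ``scan''
\IF{$\sum_{i=0}^mn_ih_i^2\le\rho^2$}
\STATE $a_i\gets(ka_i+u_i)/(k+1)$ and $A_i\gets w_i+h_i$ for all $i$.
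\STATE $k\gets k+1$. \hfill ``productive step''
\ENDIF
\ENDIF
\UNTIL{$k=K$.}
\STATE \textbf{Output:} $\hat x=a_0$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:rand}
Algorithm \ref{alg:rand} has the following properties.
\begin{enumerate}
\item[(a)] Whenever it stops, $f(\hat x)\le\ell+\eps/2$ and $g(\hat x)\le\eps$. This requires no quasar convexity.
\item[(b)] If {\rm(A)} and {\rm(B$'$)} hold and $\ell\ge f(x_*)$, it stops almost surely, and
\[
\E N_f\le4K^3+\frac{128F^2}{\gamma^2},\qquad
\E N_g\le4mK+4K^3+\frac{128G^2}{\beta^2}.
\]
\item[(c)] If {\rm(A)} and {\rm(B)} hold, then $\lceil4F^2/\gamma^2\rceil$ preliminary calls to $f$ give a level for which $\hat x$ is an expected $\eps$-solution. With exact subgradients, $\hat x$ is almost surely an $\eps$-solution. The expected total number of calls is
\[
O\Bigl(mG^{2/3}+\frac{G^2}{\beta^2}+\frac{F^2}{\gamma^2}\Bigr).
\]
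\end{enumerate}
\end{theorem}

\begin{proof}
\emph{The queues.} We first show that after $k$ productive steps,
\begin{equation}\label{potential}
\sum_{i=0}^m\varphi(A_i)\le k\rho^2 .
\end{equation}
Consider a productive step. Since $n_i\ge1$, its test gives $h_i\le\rho$. If $w_i\le\rho$, then $\varphi(w)=w^2$ on $[w_i,w_i+h_i]$. In every case, $\varphi'$ is $2(1+K)$-Lipschitz. Therefore
\[
\varphi(w_i+h_i)\le\varphi(w_i)+\varphi'(w_i)h_i+n_ih_i^2 .
\]
Since $n_i\ge K^2\pi_i$, the test also gives $\sum_i\pi_ih_i^2\le r^2$. By the Cauchy--Schwarz inequality,
\[
\sum_i\varphi'(w_i)h_i\le r\sum_i\varphi'(w_i).
\]
Moreover, $\varphi(w_i)+r\varphi'(w_i)\le\varphi(A_i)$. For $A_i\ge r$ this is convexity of $\varphi$, and for $A_i<r$ the left side is zero. Summing over $i$ gives
\[
\sum_i\varphi(w_i+h_i)\le\sum_i\varphi(A_i)+\rho^2,
\]
which proves \eqref{potential}.

As $k\le K$, inequality \eqref{potential} shows that $K(A_i-2\rho)_+^2\le K\rho^2$, and that at most $K$ indices have $w_i>\rho$. Thus, at all times,
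\begin{equation}\label{sizes}
A_i\le3\rho,\qquad\sum_{i=1}^m(1+n_i)\le2m+2K^2,\qquad1+n_0\le2K^2 .
\end{equation}
The last inequality uses $K\ge2$.

\emph{Proof of (a).} Each productive step increases $A_i$ by at least $h_i-r$. By \eqref{sizes}, the values of $h_i$ at the $K$ productive steps sum to at most $3\rho+Kr=4Kr$.

Let $\bar z$ be the average of $z$ over these steps. The final $a_i$ is the average of the corresponding points $u_i$, and $\|u_i-z\|\le h_i+r$. Hence $\|a_i-\bar z\|\le5r$ for every $i$, and so $\|a_0-a_i\|\le10r$.

Only accepted points enter the averages, so $g_i(a_i)\le\eps/2$ from the first productive step on. Consequently $f(a_0)\le\ell+\eps/2$, and $g_i(a_0)\le\eps/2+10rM_g=\eps$ for $i\ge1$.

\emph{Proof of (b).} Condition on the state at the start of iteration $t$, and write $Z_t$ for the value of $Z$. Let $q_i$ be the conditional expectation of $h^2$ in $\operatorname{Repair}(i,z)$. It is the same whether the repair is made alone or within a scan. Put
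\[
\chi_t=\frac1{Z_t}\sum_{i=0}^mn_iq_i .
\]
All sums over $t$ below run over the iterations that are executed.

A scan leaves $z$ unchanged. So, by \eqref{gain}, iteration $t$ decreases $D(z)$ by at least $\chi_t/4$ in conditional expectation. Telescoping and monotone convergence give
\begin{equation}\label{budget}
\E\sum_t\chi_t\le4R^2 .
\end{equation}
By Markov's inequality, iteration $t$ is a scan that fails its test with conditional probability at most $\chi_t/\rho^2$. The expected number of failed scans is therefore at most $4R^2/(K^2r^2)\le K$. At most $K$ scans succeed, so
\begin{equation}\label{scans}
\E\sum_t\frac1{Z_t}=\E[\text{number of scans}]\le2K .
\end{equation}
Since $Z_t$ is bounded, the expected number of iterations is finite.

Function $i$ is repaired in iteration $t$ with conditional probability $(1+n_i)/Z_t\le2n_i/Z_t$. By Lemma \ref{lem:repair} and \eqref{sizes}, the conditional expected numbers of objective and constraint calls in this iteration are at most
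\[
\frac{2K^2}{Z_t}+\frac{2\chi_t}{s_0^2}
\qquad\text{and}\qquad
\frac{2m+2K^2}{Z_t}+\frac{2\chi_t}{s_1^2}.
\]
Sum over $t$ using \eqref{budget} and \eqref{scans}. Since $R/s_0=4F/\gamma$ and $R/s_1=4G/\beta$, this proves (b).

\emph{Proof of (c).} Ignore the constraints and make $L=\lceil4F^2/\gamma^2\rceil$ mirror descent steps on $f$ from $x_0$, with step size $\tau=\gamma\eps/(2M_f^2)$. Let $\ell$ be the least value observed. By (B), $\ell\ge f(x_*)$. Summing \eqref{mirr} and using \eqref{quasar}, we get
\[
\gamma\,\E[\ell-f(x_*)]\le\frac{R^2}{2\tau L}+\frac{\tau M_f^2}2\le\frac{\gamma\eps}2 .
\]
With exact subgradients this holds without the expectation. Now apply (a) and (b) conditionally on $\ell$, and use $K^3=O(G^2)$.
\end{proof}

\begin{remark}[Constraints that change the optimal value]\label{rem:active}
Under (A) and (B$'$), the level can be found by bisection on $[f(x_0)-M_fR,\,f(x_0)+M_fR]$, which contains $f(x_*)$. Let $C$ be the sum of the bounds in (b), let $J=1+\lceil\log_2(4F)\rceil$, and let $\theta\in(0,1)$. Test a level by $\lceil\log_2(J/\theta)\rceil$ independent runs, each cut off after $2C$ calls.

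Test the upper endpoint first, and then $J-1$ successive midpoints. A midpoint becomes the upper endpoint if some run stops, and the lower endpoint otherwise. By Markov's inequality and a union bound, with probability at least $1-\theta$ no tested level $\ell\ge f(x_*)$ fails. The final upper endpoint is then at most $f(x_*)+\eps/2$, and its output is an $\eps$-solution by (a). The cost is $O(CJ\log(J/\theta))$.
\end{remark}

\begin{remark}[Unknown $\beta$]
Write $C=C_0+128G^2/\beta^2$. For $j=0,1,\dots$, run Algorithm \ref{alg:rand} with the value $\beta_j$ defined by $128G^2/\beta_j^2=2^jC_0$, and cut it off after $2^{j+3}C_0$ calls. By (a), the first run that stops gives a valid output. Once $\beta_j\le\beta$, each run stops with probability at least $3/4$. The expected cost remains $O(C)$, so $\beta$ need not be known.
\end{remark}

\section{Lower Bounds for Problems With Many Functional Constraints}\label{sec:lower}

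In this section $Q$ is the Euclidean ball of radius $R$ about $x_0=0$, the prox-function is $\frac12\|\cdot\|_2^2$, and subgradients are exact.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c_0>0$ such that the following holds for all $m\ge1$, $\beta,\gamma\in(0,1]$ and $F,G\ge16$, in sufficiently large dimension.
\begin{enumerate}
\item[(a)] A randomized method that finds an $\eps$-solution with probability at least $2/3$ on every instance satisfying {\rm(A)} and {\rm(B)} needs, in the worst case, at least
\[
c_0\bigl(mG^{2/3}+G^2/\beta^2+F^2/\gamma^2\bigr)
\]
calls. For $\beta=1$, this holds with convex constraints.
\item[(b)] A deterministic method for the same task needs at least
\[
c_0\bigl(mG^2+G^2/\beta^2+F^2/\gamma^2\bigr)
\]
calls. For $\beta=1$ and $F\ge G$, this holds with convex constraints.
\end{enumerate}
\end{theorem}

Part (a) adapts the constructions of \cite{NY} and \cite{CJJS}. The main point is the term $mG^2$ in (b). Its proof hides each link of a chain in a function that has not just been called, as in \cite{WS}. It also alters a function near the query points, as in \cite{Jordan}, but does so along rays in order to preserve star-convexity.

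\begin{proof}
It suffices to prove each term separately. By scaling, we take the radius and the relevant Lipschitz constant equal to $1$. The accuracy $\eps\le1/16$ then stands for $1/F$ or $1/G$. Functions that are not specified are identically zero. Each construction has a length $T$, and we write $\alpha=T^{-1/2}$.

\emph{Step 1: hidden coordinates.} For (a) we use a random instance, so we may fix the random bits of the method. The oracle returns the gradient when it exists, and the least-norm Clarke subgradient otherwise. Its answer thus depends only on the function near the query point.

Take $T$ blocks of $q$ coordinates. In block $k$, choose a coordinate $j_k$ uniformly and independently, and write $x_{[k]}$ for that coordinate of $x$. Let $x_*$ equal $\alpha$ in the chosen coordinates and $0$ elsewhere.

We compare the true run with a simulated run whose answers use only the indices revealed so far. Suppose $j_1,\dots,j_p$ have been revealed. For a threshold $\eta>0$, call a point \emph{typical} if $|x_{[k]}|<\eta$ for all $k>p$. In the simulated run, the unrevealed indices are independent of the transcript. A point of $Q$ has at most $\eta^{-2}$ coordinates of modulus at least $\eta$. So each query, and the output, fails to be typical with probability at most $1/(q\eta^2)$. For large $q$, all of them are typical with probability at least $0.99$. The simulated answers below are correct at typical points, so on this event the two runs coincide.

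\emph{Step 2: the terms $F^2/\gamma^2$ and $G^2/\beta^2$.} Let $T=\lceil(16\gamma\eps)^{-2}\rceil$, so that $8\gamma\eps<\alpha\le16\gamma\eps$. Put $\eta=\alpha/(8T)$ and $\kappa=(1/\gamma-1)\alpha/8\le1/8$. Define
\begin{gather*}
\Lambda(x)=\max_{k\le T}(\alpha-2k\eta-x_{[k]})_+,\qquad
\Gamma(x)=\Bigl(\sum_{k\le T}(\alpha/2-x_{[k]})_+^2\Bigr)^{1/2},\\
f=\Lambda/2+\min\{\kappa,\Gamma/2\}.
\end{gather*}
Both $\Lambda$ and $\Gamma$ are convex, non-negative and $1$-Lipschitz, and they vanish at $x_*$. Each Clarke subgradient $v$ of $f$ lies in $\frac12\partial\Lambda+[0,\frac12]\,\partial\Gamma$. Hence $\langle v,x-x_*\rangle\ge\Lambda(x)/2$.

If $\Gamma(x)=0$, then $f(x)=\Lambda(x)/2$. If $\Gamma(x)>0$, then $\Lambda(x)\ge\alpha/4$, and so $f(x)\le\Lambda(x)/(2\gamma)$. Thus $f$ is $\gamma$-quasar convex. It is convex when $\gamma=1$.

At a typical point with $p\le T/2$, we have $\Gamma/2\ge\frac{3\alpha}{16}\sqrt{T/2}>\frac18$. Also, term $p+1$ of $\Lambda$ strictly exceeds all later terms. Near this point, $f=\Lambda/2+\kappa$ therefore depends only on $j_1,\dots,j_{p+1}$, and the simulation reveals one index per call. After at most $T/2$ calls, a typical output satisfies
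\[
f(\hat x)\ge\alpha/8+\kappa=\alpha/(8\gamma)>\eps .
\]
This gives the term $F^2/\gamma^2$. Using the same function as $g_1$, with $\beta$ in place of $\gamma$, gives $G^2/\beta^2$.

\emph{Step 3: the term $mG^{2/3}$.} Let $T=\lfloor(6\eps)^{-2/3}\rfloor$, $\eta=\eps$ and $x_{[0]}=\alpha$. Choose $i_1,\dots,i_T$ independently and uniformly from $\{1,\dots,m\}$. Define the links
\[
\lambda_k(x)=\tfrac12(x_{[k-1]}-x_{[k]}-2\eps)_+,
\]
and let $g_i$ be the maximum of $0$ and the links with $i_k=i$. These constraints are convex and $1$-Lipschitz, and they vanish at $x_*$.

Near a typical point, all links with $k\ge p+2$ vanish. So the simulation needs to reveal $(i_{p+1},j_{p+1})$ only when constraint $i_{p+1}$ is called. Given the past up to the previous revelation, this happens within $m/2$ further calls with probability at most $1/2$. The expected number of such quick revelations is at most $T/2$. To reveal all $T$ indices within $mT/16$ calls, more than $7T/8$ revelations must be quick. By Markov's inequality, this has probability at most $4/7$.

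If $p<T$ and the output is typical, then $\hat x_{[T]}<\eps$. Some difference $\hat x_{[k-1]}-\hat x_{[k]}$ then exceeds $(\alpha-\eps)/T\ge5\eps$, so $g(\hat x)>\eps$. The success probability is at most $4/7+0.01<2/3$. This proves (a).

\emph{Step 4: a resisting oracle for the term $mG^2$.} Let $m\ge2$ and $T=\lceil(8\eps)^{-2}\rceil-1$, so that $\alpha>8\eps$. Consider a deterministic method that makes $T(m-1)$ calls, in dimension at least $Tm+1$. Divide its calls into $T$ stages of length $m-1$. Regard the output as a point of stage $T$.

At the end of stage $k$, choose a constraint index $i_k$ that was not called in that stage. Also choose a unit vector $v_k$ orthogonal to $v_1,\dots,v_{k-1}$ and to all points of stages $1,\dots,k$. Define
\begin{gather*}
x_*=\alpha\sum_{k=1}^Tv_k,\qquad y_0(x)=0,\qquad y_k(x)=\langle v_k,x_*-x\rangle=\alpha-\langle v_k,x\rangle,\\
g_i(x)=\tfrac14\max\bigl(\{0\}\cup\{|y_k(x)-y_{k-1}(x)|:\ i_k=i\}\bigr).
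\end{gather*}
These constraints are convex and $1$-Lipschitz, and they vanish at $x_*$. The oracle returns the subgradient $0$ if $g_i(x)=0$. Otherwise it returns the gradient of the first maximal term.

A point $x$ of stage $k$ has $y_j(x)=\alpha$ for all $j\ge k$. So the vector $y(x)=(y_1(x),\dots,y_T(x))$ is known at the time of the call. The terms with index greater than $k$ vanish at $x$, and term $k$ does not belong to the constraint called. Hence all constraint answers use only choices that have already been made.

For $w\in\mathbb R^T$, with $w_0=0$, put
\[
H(w)=\Bigl(w_T-\max_{1\le k\le T}|w_k-w_{k-1}|\Bigr)_+ .
\]
If $y=y(x)$ for a point of stage $k$, then
\begin{equation}\label{known}
H(y)\le(\alpha-|\alpha-y_{k-1}|)_+\le(y_{k-1})_+ .
\end{equation}
If $H(y)=0$, let $L_y=0$. Otherwise let $j$ be the least index with $y_j\ge H(y)$, and let $L_y(w)=H(y)w_j/y_j$. By \eqref{known}, $j\le k-1$. The linear form $L_y$ depends only on $y$, has norm at most $1$, and satisfies $L_y(y)=H(y)$.

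We answer an objective call at $x$ with the value and gradient of $\frac14L_y(y(\cdot))$. This gradient is zero or a multiple of the known vector $v_j$.

\emph{Step 5: a star-convex objective consistent with the answers.} Let $Y$ be the finite set of vectors $y(x)$ arising from the queries and the output. They all have last coordinate $\alpha$, so distinct members of $Y$ lie on distinct rays. For $y\in Y$, put
\[
\omega_y(w)=\bigl(\zeta\|w\|_2-\operatorname{dist}(w,\mathbb R_+y)\bigr)_+ .
\]
Choose $\zeta\in(0,1/2]$ so small that the closures of the cones $\{\omega_y>0\}$ meet pairwise only at $0$. On the cone of $y$, define
\[
\widetilde H=\operatorname{median}\bigl\{H-\omega_y,\ (L_y)_+,\ H+\omega_y\bigr\},
\]
and let $\widetilde H=H$ outside the cones.

The function $\widetilde H$ is continuous and positively homogeneous. It is non-negative, since on each cone it lies between $H$ and $(L_y)_+$. Near any point other than $0$, it coincides with a median of functions whose Lipschitz constants are at most $(1+\sqrt2)+(1+\zeta)<4$. So it is $4$-Lipschitz. Since $\omega_y(y)>0$ and $L_y(y)=H(y)$, it equals $(L_y)_+=L_y$ near each $y\in Y$.

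Let $f(x)=\frac14\widetilde H(y(x))$. This function is $1$-Lipschitz and non-negative. Near each query it is affine, with the value and gradient that were announced. Moreover, $f(x_*+t(x-x_*))=tf(x)$ for $t\ge0$. Thus $\langle\nabla f(x),x-x_*\rangle=f(x)$ at all points of differentiability. Taking limits and convex combinations extends this identity to all Clarke subgradients. Therefore $f$ is star-convex, and (B) holds for every $\gamma$.

At the output, $\hat y=y(\hat x)$ has $\hat y_T=\alpha$, so
\[
f(\hat x)+g(\hat x)=\tfrac14\Bigl(H(\hat y)+\max_k|\hat y_k-\hat y_{k-1}|\Bigr)\ge\frac\alpha4>2\eps .
\]
Hence $\hat x$ is not an $\eps$-solution. For $F\ge G$, this gives $\Omega((m-1)G^2)$ calls with convex constraints.

For arbitrary $F$ and $m\ge3$, apply the construction with $m-1$ convex constraints. Use its function $f$ as the remaining constraint, and take the zero objective. This gives $\Omega((m-2)G^2)$ calls. For $m\le3$, the term $mG^2$ already follows from Step 2. This proves (b).
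\end{proof}

\section{Conclusions}

For a $\gamma$-quasar convex objective with $m$ constraints that are $\beta$-quasar convex, the dimension-free oracle complexity is $\Theta(mG^2+G^2/\beta^2+F^2/\gamma^2)$ for deterministic methods. For randomized methods it is $\Theta(mG^{2/3}+G^2/\beta^2+F^2/\gamma^2)$. The upper bounds hold in every proximal setup, and the lower bounds hold in the Euclidean one.

Unlike the adaptive methods of \cite{Alkousa}, our algorithms take the Lipschitz constants as input, and Algorithm \ref{alg:rand} stores $m+1$ averages. We leave open whether these requirements can be removed, and whether the logarithmic factor in Remark \ref{rem:active} is necessary.

\end{document}
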